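# Only the Variance Bonus Permits Margin-free Wald Inference in Signature Bandits: Lower Bound and Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, He and Li prove that ridge estimators under their signature bandit algorithm $\zeta$-`DisSigUCB` are asymptotically normal for nonstationary contexts, given a time-averaged margin condition. We determine which exploration bonuses allow this condition to be dropped. Among piecewise smooth bonuses that depend on the normalized prediction variance, exactly the affine ones do.

For every other bonus, including the UCB square root, and every subpolynomial exploration coefficient, we construct a deterministic context path that satisfies all their remaining assumptions. On it, one signature coefficient is estimated with an error of $\Omega(\sqrt{D/N})$ standard errors, where $D$ is the feature dimension and $N\ge2$ is the depth. This is the largest possible order at each fixed depth.

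In contrast, a bonus proportional to the variance gives asymptotically exact Wald intervals for exogenous contexts. It needs no margin, limiting design or forced exploration, and it retains regret $\tilde{\mathcal O}(D\sqrt{KT})$.

## 1 Introduction

**Inference in signature bandits.** Guo, He and Li [6] handle path-dependent rewards by running disjoint `LinUCB` on the truncated signature of a context window. For inference, they add uniform exploration with probability $\zeta$ and prove that Wald intervals are valid [6, Theorem 6.1 and Corollary 6.2]. Their contexts may be dependent and nonstationary, but near-ties between actions must have vanishing long-run frequency.

This margin condition involves the unknown rewards, and one might expect it to be unnecessary. If noise causes an action to be over-sampled, its bonus shrinks and the allocation should correct itself. We ask whether this happens for arbitrary context paths, and for which bonuses.

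**Existing work.** Least squares is asymptotically normal when the Gram matrix is asymptotically deterministic, a property called stability [14]. For $\epsilon$-greedy sampling, normality holds under a margin condition [3] and can fail at ties [4, 20].

A diverging UCB coefficient restores stability in multi-armed bandits, even at ties [11, 12]. For `LinUCB`, normality is known on the unit ball [5] and in a small-gap regime [17]. A regularized EXP4 algorithm is stable for i.i.d. contexts [18]. Under misspecification, [7] gives a numerical example in which clipped `LinUCB` does not stabilize.

General adaptive designs can make the error in one coordinate grow with the dimension [15, 16]; see [9] for kernels. Those constructions choose covariates in response to the noise. They do not show that a given bandit algorithm produces such a design from contexts fixed in advance.

**Our work.** We replace the square root in the UCB bonus by a general function $\varphi$ and prove three results.

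- The margin condition can be removed if and only if $\varphi$ is affine (Theorem 4.1).
- For every non-affine $\varphi$, Wald intervals must be widened by a factor $\Omega(\sqrt{D/N})$, even with two actions and a constant rate of forced exploration (Theorem 5.1). A factor $\mathcal O(\sqrt D)$ suffices (Proposition 5.1).
- For affine $\varphi$, a weak growth condition on the pooled contexts replaces the margin, limiting-design and non-degeneracy assumptions, as well as forced exploration (Theorem 6.1).

The main step of the lower bound is a set of contexts on which the bonus reinforces an imbalance in the allocation. Such a set exists whenever $\varphi'$ is not constant. Many copies of it record the signs of independent errors, which then add up in one coordinate. This last mechanism is the one behind [15, 16].

Variance bonuses, and the argument that bounds their regret, are known [10, 21]. Our contribution for them is stability along arbitrary context paths.

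**Organization of the remainder of the paper.** Section 2 states the model, and Section 3 realizes linear designs by paths. Section 4 defines the algorithms and gives the characterization. Sections 5 and 6 prove its two halves. Supporting proofs are in Appendices A and B.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|x\|_M^2=x^\top Mx$. Limits are taken as $T\to\infty$ with the instance fixed, so constants in $\mathcal O(\cdot)$ inside proofs may depend on the instance. The symbol $C_0$ denotes an absolute constant that may change between lines.

## 2 Problem Formulation

We use the model of [6] with unit windows and no approximation error. Let $X$ be a continuous process in $\mathbb R^d$. The feature in round $t$ is

$$x_t=[X_t,\;B_N(\hat X_{[t-1,t]})]\in\mathbb R^D,\qquad D=d+(d+1)^N .$$

Here $B_N$ lists iterated integrals of the time-augmented window. They are indexed by the empty word and by the words of length at most $N$ over $\{0,\dots,d\}$ that do not end in the time letter $0$. These pruned coordinates linearly determine the whole depth-$N$ signature [6, Proposition 3.2].

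Action $A_t\in[K]$ earns $r_t=x_t^\top\beta^*_{A_t}+\eta_t$. The regret is $R(T)=\sum_{t\le T}\max_a x_t^\top(\beta_a^*-\beta_{A_t}^*)$. The learner may use i.i.d. coins that are independent of $X$.

Throughout, contexts are *exogenous*. This means that, given the whole path, all coins and the earlier rewards, $\eta_t$ is centered and 1-sub-Gaussian with variance $\sigma_{A_t}^2\in(0,1]$.

With $\mathcal T_{a,t}=\{s<t:A_s=a\}$, set

$$M_{a,t}=\lambda I+\sum_{s\in\mathcal T_{a,t}}x_sx_s^\top,\qquad S_{a,t}=\sum_{s\in\mathcal T_{a,t}}x_s\eta_s .$$

The ridge estimator satisfies $\hat\beta_{a,t}-\beta_a^*=M_{a,t}^{-1}(S_{a,t}-\lambda\beta_a^*)$. Let $\hat\sigma_{a,T}^2$ be its mean squared residual. Wald intervals treat

$$Z_{a,T}(e)=\frac{e^\top(\hat\beta_{a,T}-\beta_a^*)}{\hat\sigma_{a,T}\,\|e\|_{M_{a,T}^{-1}}}$$

as standard normal. The assumptions under which [6] justifies this are as follows.

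- **(A1)** The path is bounded, its windows lie in a compact set in $p$-variation, and $|x_t|\le B$.
- **(A2)** There is $\rho>0$ such that $\frac1n\sum_{j\le n}\mathbb E[x_{s_{a,j}}x_{s_{a,j}}^\top\mid\mathcal G_{a,j-1}]\succeq\rho I$ for all $a$ and $n$. Here $s_{a,j}$ is the $j$-th selection time of $a$, and $\mathcal G_{a,j}$ is the history through that round.
- **(A3)** For the oracle that explores uniformly with probability $\zeta$, the time-averaged predictable Gram matrix of each action has a deterministic limit.
- **(M)** The gap $\Delta_s$ between the best two actions satisfies $\lim_{\delta\downarrow0}\limsup_t\frac1t\sum_{s\le t}\mathbb P(\Delta_s\le\delta)=0$.

Our upper bounds use only the following condition.

- **(W)** $|x_t|\le B$, and $\Gamma_T=\sum_{t<T}x_tx_t^\top$ satisfies $\mathbb P(\lambda_{\min}(\Gamma_T)\ge T^{2/3})\to1$.

Conditions (A1) and (A2) imply (W), by the eigenvalue bound [6, Lemma 5.6] applied to the most played action.

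We use two standard facts. First, the sum of a martingale difference array is asymptotically normal if its conditional covariances sum to a deterministic limit and its conditional fourth moments sum to zero, both in probability [8, Corollary 3.1]. Second,

$$|\mathcal T_{a,T}|\xrightarrow{\mathbb P}\infty\ \text{ and }\ \|\hat\beta_{a,T}-\beta_a^*\|_{M_{a,T}}=\mathcal O_{\mathbb P}(1)\quad\Longrightarrow\quad\hat\sigma_{a,T}\xrightarrow{\mathbb P}\sigma_a. \tag{2.1}$$

Indeed, $\hat\sigma_{a,T}$ differs from the root mean square of the noise on $\mathcal T_{a,T}$ by at most $\|\hat\beta_{a,T}-\beta_a^*\|_{M_{a,T}}/|\mathcal T_{a,T}|^{1/2}$. That root mean square tends to $\sigma_a$, by Doob's inequality on dyadic ranges of the selection count.

## 3 Realization of Linear Designs by Signatures

Signature coordinates obey polynomial identities, and consecutive windows share an endpoint. Features therefore cannot be prescribed freely. The next proposition provides enough freedom. A *loop* is a unit window that starts and ends at $0$. Let $e^\circ$ be the coordinate vector of the word $(0,\dots,0,1)$ of length $N$.

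**Proposition 3.1 (Loops and a tour).** *Let $N\ge2$.*

*(i) There are $\bar g\in\mathbb R^D$ and a subspace $\mathcal Z$, with $e^\circ\in\mathcal Z$, $\bar g\notin\mathcal Z$ and $\dim\mathcal Z\ge D/(4N)$, such that all points of $\bar g+\mathcal Z$ near $\bar g$ are features of uniformly Lipschitz loops.*

*(ii) Let $\ell(x_t)=X^1_{t-1}+X^1_t$, a linear form in $x_t$ that vanishes on loops. There is a Lipschitz path from $0$ to $0$, called the tour, which consists of finitely many windows, all with $\ell\ne0$. Its features with $\ell>0$ span $\mathbb R^D$, and so do those with $\ell<0$.*

The proof is in Appendix A.1.

## 4 The $\varphi$-`DisSigUCB` Algorithm

A *shape* is a continuous, nondecreasing, nonconstant function $\varphi:(0,\infty)\to[0,\infty)$ that has at most polynomial growth and is $C^1$ outside a locally finite set. Given a horizon $T$, the algorithm recommends

$$a_t\in\arg\max_{a\in[K]}\Big\{x_t^\top\hat\beta_{a,t}+\frac{\gamma}{\sqrt T}\,\varphi\Big(\frac TD\|x_t\|^2_{M_{a,t}^{-1}}\Big)\Big\}, \tag{4.1}$$

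with ties broken by index. It plays $a_t$ with probability $1-\zeta$ and a uniform action otherwise. The factor $T/D$ puts a typical prediction variance on the unit scale.

The shape $\varphi(v)=\sqrt v$ gives $\zeta$-`DisSigUCB` with exploration coefficient $\gamma/\sqrt D$. The shape $\varphi(v)=v$ gives the *variance bonus*. Other powers, $\log(1+v)$ and $\min\{v,1\}$ are also shapes.

A deterministic tuning $\gamma_T\ge0$, $\lambda_T>0$ is *subpolynomial* if $\gamma_T+\lambda_T\le T^{o(1)}$. This covers constant and polylogarithmic tunings, including those of [6].

**Theorem 4.1 (Characterization).** *Fix $\zeta\in(0,1)$ and a shape $\varphi$. The following are equivalent.*

*(a) $\varphi$ is affine.*

*(b) For every $d,N,K$, some subpolynomial tuning gives $Z_{a,T}(e)\xrightarrow{d}\mathcal N(0,1)$ for all actions $a$ and coordinate vectors $e$, on every instance satisfying (A1)–(A3).*

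*Proof.* An affine shape gives the same rule as $\varphi(v)=v$ after rescaling $\gamma$, so Theorem 6.1 yields (b). For any other shape, Theorem 5.1 with $\delta=1/4$ contradicts (b). ∎

## 5 Lower Bound for Non-affine Bonuses

**Theorem 5.1 (Failure of Wald inference).** *Let $\varphi$ be a non-affine shape and let $\zeta,\delta\in(0,1)$. There is $c=c(\varphi,\zeta,\delta)>0$ with the following property.*

*Let $K=2$, $N\ge2$ and $D/N\ge1/c$, and let the noise be standard Gaussian. For every subpolynomial tuning there are coefficients $\beta_1^*,\beta_2^*$, a deterministic bounded Lipschitz path $X$, and horizons $T_j\to\infty$ such that (A1)–(A3) hold, every round has a unique optimal action, and*

$$\liminf_{j\to\infty}\mathbb P\Big(Z_{1,T_j}(e^\circ)\le-c\sqrt{D/N}\Big)\ge1-\delta. \tag{5.1}$$

*The coefficients and the bounds on the path do not depend on the tuning. For $\zeta=0$, the construction still gives (5.1), provided that $R(T_j)=\mathcal O_{\mathbb P}(T_j^{2/3})$ on it.*

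**Proposition 5.1 (Upper bound).** *Assume (W) and $\zeta>0$. For every shape and subpolynomial tuning,*

$$\limsup_{T\to\infty}\mathbb P\Big(\sup_{e\neq0}|Z_{a,T}(e)|>2\sqrt{KD/(\zeta\delta)}\Big)\le\delta .$$

The proof is in Appendix A.2.

**Remark 5.2 (Sharpness and scope).** At fixed depth, the worst-case widening has order $\sqrt D$. In general the two bounds differ by a factor of order $\sqrt N\le\sqrt{\log_2D}$. Without widening, the worst-case coverage tends to zero as $D$ grows.

For $N=2$, the affected coefficient is that of $\mathrm{Sig}^{(0,1)}$, one of the two examined numerically in [6]. The case $\zeta=0$ covers `DisSigUCB` with its prescribed coefficient at confidence level $1-1/T$, whose regret is $\tilde{\mathcal O}(\sqrt T)$ [1].

**Remark 5.3 (The bonus causes the failure).** For $\varphi(v)=\sqrt v$ and $\gamma_T\to\infty$, the path below satisfies $\sqrt t\,\Delta_t\to\infty$. The actions are therefore separated by a diverging number of standard errors, unlike in the tied examples of [4, 20]. The bonus cancels this separation and lets the noise decide.

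The proof has three steps. We first find contexts on which the bonus reinforces an imbalance. We then place many copies of them in one path. Finally, we show that most copies lock onto the sign of an estimation error.

### 5.1 Self-reinforcing contexts

Put

$$r=\frac2{1+\zeta}\in(1,2],\qquad\omega=\frac{1-\zeta}2,\qquad\Lambda_1=I_4,\qquad\Lambda_2=\operatorname{diag}(1,r,1,r).$$

The $\Lambda_a$ will be normalized inverse Gram matrices. Suppose a small symmetric matrix $\Xi$ is moved from the Gram matrix of action 2 to that of action 1. To first order, the bonus advantage of action 1 at context $u$ then falls in proportion to

$$F_v(u,\Xi)=\sum_{a=1}^2\varphi'(v\,u^\top\Lambda_au)\;u^\top\Lambda_a\Xi\Lambda_au,$$

where $v>0$ is a scale.

**Lemma 5.1.** *If $\varphi$ is not affine, then for every $\alpha\in(0,1)$ there are $v>0$, vectors $u_1,\dots,u_8\in\mathbb R^4$ and signs $s_i$ with $\sum_is_i=0$ such that, for every $i$:*

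*(i) $|u_i-s_i(1,0,0,0)|\le\alpha$ and $u_i^\top\Lambda_2u_i>u_i^\top\Lambda_1u_i$;*

*(ii) $\varphi$ is $C^1$ near both numbers $v\,u_i^\top\Lambda_au_i$;*

*(iii) $s_iF_v(u_i,\Xi)<0$, where $\Xi=\sum_js_ju_ju_j^\top$.*

Property (iii) says that splitting the contexts between the actions according to $s_i$ makes the bonus favor the same split again. The proof, in Appendix A.3, is explicit.

### 5.2 Construction of the path

Constants are chosen in the following order. First take $\alpha$ small in terms of $\delta$, and apply Lemma 5.1. Then choose $\epsilon\le\alpha^2$ small and $n_0\ge\alpha^{-2}$ large, in terms of $\varphi,\zeta,\delta$ only. Set

$$n=\big\lfloor\min\{1/20,\,v/2\}\,D/N\big\rfloor .$$

Taking $c$ small ensures $n\ge n_0$ and $4n+2\le\dim\mathcal Z$.

**Probes.** Let $U=\mathbb R^2\oplus(\mathbb R^4)^n$, with blocks numbered $0,\dots,n$. Block $0$ has basis $\mathbf e,\mathbf e_*$. Define

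$$P_a=I_2\oplus\Lambda_a\oplus\dots\oplus\Lambda_a,\qquad\mu=n^{-1/2},\qquad\mu_*=\sqrt{2/(vD)}\le\mu .$$

The *probes* are $y_{k,i}=\mu\mathbf e+\mu_*\mathbf e_*+u_i^{(k)}$, where $u_i^{(k)}$ is $u_i$ placed in block $k\ge1$. Each has weight $m=1/400$. Since $|u_i|\le2$,

$$J:=m\sum_{k,i}y_{k,i}y_{k,i}^\top\preceq2m(16+32)I\preceq I/4 .$$

**Coordinates.** Embed $U$ in $\mathbb R^D$ as follows. Take $\mathbf e_*=\bar g/\mu_*$. Take the other $4n+1$ basis vectors of $U$, and one further vector $\mathbf e_c$, to be independent elements of $\mathcal Z$, with $\mathbf e$ a positive multiple of $e^\circ$. Complete these to a basis, and let $U'$ be the span of the basis vectors outside $U$.

We work in this basis from now on and treat it as orthonormal. The rule (4.1) and the statistic $Z$ are unchanged, except that $\lambda I$ becomes $\lambda$ times a fixed positive definite matrix. Write $\operatorname{Sch}(G)=G_{UU}-G_{UU'}G_{U'U'}^{-1}G_{U'U}$.

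**Background design.** Give every probe label 1. Give a tour window label 1 if $\ell>0$ and label 2 otherwise.

**Lemma 5.2.** *One can choose the basis, a common weight $f>0$ for the tour windows, and finitely many labelled vectors in $U$ with positive weights, called anchors, so that:*

*(i) for every probe or anchor $y$ and every $|c'|\le1$, the vector $y+c'\mathbf e_c$ is the feature of a loop from Proposition 3.1;*

*(ii) the total weight $W$ of all probes, anchors and tour windows satisfies $|W/D-v|\le\epsilon$;*

*(iii) if $H_a$ is the weighted Gram matrix of all vectors with label $a$, then $G_a=(1-\zeta)H_a+\frac\zeta2(H_1+H_2)$ is positive definite and $\operatorname{Sch}(G_a)=P_a^{-1}$.*

The proof is in Appendix A.4.

**Rewards and schedule.** Let $\beta_2^*=0$. Let $x^\top\beta_1^*$ be the $\mathbf e_c$-coordinate of $x$ plus a large multiple of $\ell(x)$, so that each tour window has its label as optimal action. At $y+c'\mathbf e_c$ with $y\in U$, action 1 has advantage exactly $c'$.

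Treat each probe, each anchor and the whole tour as one item, the tour having weight $f$. An item of weight $m'$ receives tickets $1/m',2/m',\dots$, and items are played in ticket order. In the first $t$ rounds, such an item occurs $m't/W+\mathcal O(1)$ times.

A probe or anchor $y$ in round $t$ is shown as a loop with feature $y+c_t\mathbf e_c$. By default, $c_t=t^{-1/4}$ for label 1 and $c_t=-t^{-1/4}$ for label 2.

There is one exception. Take $T_1$ large and $T_{j+1}=T_j^2$. For $T=T_j$ put

$$T^\circ=\Big\lceil\frac T{1+\epsilon}\Big\rceil,\qquad\tau=\frac{T^\circ}W,\qquad\theta_t=\frac{t-T^\circ}{T^\circ},\qquad v_T=\frac T{\tau D},$$

$$\bar C_{a,t}=(1+\theta_t)P_a^{-1}\mp\omega\theta_tJ,\qquad\phi_y(C)=\varphi(v_T\,y^\top C^{-1}y).$$

In matrices indexed by $a$, the upper sign refers to $a=1$. When a probe $y$ is shown in a round $t\in[T^\circ,T)$, use

$$c_t=\frac1T+\frac{\gamma_T}{\sqrt T}\big[\phi_y(\bar C_{2,t})-\phi_y(\bar C_{1,t})\big]. \tag{5.2}$$

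For small $\epsilon$ the bracket is nonnegative, by Lemma 5.1(i). Hence $0<c_t\le T^{-1/2+o(1)}$ in these rounds.

**Verification of the assumptions.** All items start and end at $0$ and are uniformly Lipschitz. This gives (A1), because bounded, uniformly Lipschitz paths form a relatively compact set in $p$-variation for $p>1$.

The label is the unique optimal action in every round, and $c_t\to0$. Thus (A3) holds with limit $G_a/W$.

Every sufficiently long run of rounds contains a whole tour, whose features span $\mathbb R^D$. Given any history, the next selection of $a$ occurs exactly $k$ rounds later with probability at least $(\zeta/2)^k$. Together these facts give (A2) when $\zeta>0$.

### 5.3 Analysis of the allocation

From now on $T=T_j$ and $t\in[T^\circ,T]$. Consider the rounds in $[T^\circ,t)$ that show $y_{k,i}$. Let $\tau\nu_{k,i}(t)$ be the number of them that recommend action 1, minus the number that recommend action 2. Define

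$$E_t=\omega\sum_{k,i}\nu_{k,i}(t)\,y_{k,i}y_{k,i}^\top,\qquad C_{a,t}=\bar C_{a,t}\pm E_t,$$

$$\Pi_ax=x_U-(G_a)_{UU'}(G_a)_{U'U'}^{-1}x_{U'},\qquad\xi_{a,t}=\tau^{-1/2}C_{a,t}^{-1}\Pi_aS_{a,t}.$$

For large $T$, the schedule gives the deterministic bounds

$$|\nu_{k,i}(t)|\le m\theta_t+\mathcal O(1/T),\qquad\|E_t\|\le\theta_t+\mathcal O(1/T),\qquad\|C_{a,t}-P_a^{-1}\|\le2\epsilon. \tag{5.3}$$

**Lemma 5.3 (Reduction to $U$).** *There are $\varsigma>0$ and events $\mathcal E_T$, with probability tending to one, on which uniformly in $t$*

$$M_{a,t}/\tau=(1+\theta_t)G_a\pm(E_t-\omega\theta_tJ)+\mathcal O(T^{-\varsigma}). \tag{5.4}$$

*On these events, if $y$ is a probe or $\mathbf e$, and $x=y+c'\mathbf e_c$ with $|c'|\le T^{-1/4}$, then*

$$\sqrt\tau\,x^\top(\hat\beta_{a,t}-\beta_a^*)=y^\top\xi_{a,t}+o(1),\qquad\tau\|x\|^2_{M_{a,t}^{-1}}=y^\top C_{a,t}^{-1}y+\mathcal O(T^{-\varsigma}). \tag{5.5}$$

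*Moreover, $(\xi_{1,T^\circ},\xi_{2,T^\circ})$ converges in law and in second moments to $\mathcal N(0,P_1)\otimes\mathcal N(0,P_2)$.*

Let $\chi_{a,k}$ be the first coordinate of block $k$ of $\xi_{a,T^\circ}$. These variables are asymptotically independent standard normals. Set

$$b_k=\operatorname{sign}(\chi_{1,k}-\chi_{2,k}),\qquad\psi_k=\max_{a,i,t}\big|y_{k,i}^\top\xi_{a,t}-s_i\chi_{a,k}\big| .$$

Call block $k$ *good* if $|\chi_{1,k}-\chi_{2,k}|>2\psi_k+\alpha$.

**Lemma 5.4 (The errors move little).** $\limsup_T\sum_{k=1}^n\mathbb E\psi_k^2\le C_0\alpha^2n$.

**Lemma 5.5 (Good blocks lock).** *For suitable $\epsilon$ and $n_0$ and all large $T$, the following holds on $\mathcal E_T$. If block $k$ is good, then each round in $[T^\circ,T)$ that shows $y_{k,i}$ recommends action 1 exactly when $b_ks_i=1$.*

These three lemmas are proved in Appendices A.5–A.7.

*Proof of Theorem 5.1.* The $\mathbf e$-row of the equation defining $\xi_{1,T}$ reads

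$$(1+\theta_T)\,\mathbf e^\top\xi_{1,T}=\tau^{-1/2}\mathbf e^\top\Pi_1S_{1,T}-\omega\mu\sum_{k,i}\big(\nu_{k,i}(T)-m\theta_T\big)\,y_{k,i}^\top\xi_{1,T}. \tag{5.6}$$

By (5.3), (5.4) and the boundedness of $M_{1,T}/\tau$, the first term on the right has second moment at most $2+o(1)$.

For a good block, Lemma 5.5 gives $\nu_{k,i}(T)=b_ks_im\epsilon+o(1)$. Also $\sum_i(b_ks_i-1)s_i=8b_k$. The sum in (5.6) therefore equals

$$8m\epsilon\Big(\sum_kb_k\chi_{1,k}+\mathrm{Rem}\Big)+o_{\mathbb P}(1),\qquad|\mathrm{Rem}|\le\sum_k\big(2\psi_k+3|\chi_{1,k}|\mathbf 1\{k\text{ not good}\}\big).$$

A block that is not good has $|\chi_{1,k}-\chi_{2,k}|\le3\sqrt\alpha$ or $\psi_k>\sqrt\alpha$. By Lemmas 5.3 and 5.4, the expected number of such blocks is asymptotically at most $C_0\sqrt\alpha\,n$. Cauchy–Schwarz then gives $\limsup\mathbb E|\mathrm{Rem}|\le C_0\alpha^{1/4}n$. Choose $\alpha$ so that $\limsup\mathbb P(|\mathrm{Rem}|>n/4)\le\delta/3$.

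The variables $b_k\chi_{1,k}$ converge jointly to independent variables with mean $1/\sqrt\pi>1/2$ and variance at most one. For large $n_0$, their sum exceeds $n/2$ with limiting probability at least $1-\delta/3$.

Combining these bounds, with probability at least $1-\delta-o(1)$,

$$(1+\theta_T)\,\mathbf e^\top\xi_{1,T}\le\sqrt{6/\delta}+1-2\omega m\epsilon\sqrt n\le-\omega m\epsilon\sqrt n,$$

after enlarging $n_0$. By (5.5) and (2.1),

$$Z_{1,T}(e^\circ)=\frac{\mathbf e^\top\xi_{1,T}}{(\mathbf e^\top C_{1,T}^{-1}\mathbf e)^{1/2}}+o_{\mathbb P}(1).$$

The denominator is at most $\sqrt2$, and $n$ is at least a constant multiple of $D/N$. This proves (5.1). ∎

## 6 Statistical Inference under the Variance Bonus

For $\varphi(v)=v$, the bonus in (4.1) is $\kappa\|x_t\|^2_{M_{a,t}^{-1}}$ with $\kappa=\gamma\sqrt T/D$. Let $\bar S=\max_a|\beta_a^*|$.

**Theorem 6.1 (Normality without a margin).** *Let $\zeta\in[0,1)$, $\kappa=\sqrt{T/K}\log^2T$ and $\lambda=\lambda_0\log^2T$, where $\lambda_0>0$. Under (W), for every action $a$ and every $e\ne0$,*

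$$Z_{a,T}(e)\xrightarrow{d}\mathcal N(0,1).$$

*If $\zeta=0$ and $\lambda_0=B^2$, then $R(T)=\tilde{\mathcal O}\big((D+\bar S^2B^2)\sqrt{KT}\big)$ with probability at least $1-1/T$.*

**Remark 6.2 (Comparison with $\zeta$-`DisSigUCB`).** Under the conventions of [6], $B^2=\mathcal O(D)$ and $\bar S$ is a constant, so the regret is $\tilde{\mathcal O}(D\sqrt{KT})$. The inference theorem in [6] requires a positive limiting exploration rate, which under (M) entails linear regret. Theorem 6.1 also covers identical actions and actions that are never optimal. It does use exogeneity, which [6] does not assume.

The proof compares the algorithm with a *noise-free run*. This run has the same contexts and coins, but uses $\beta_a^*$ in place of $\hat\beta_{a,t}$. Its quantities carry primes. Define

$$V_t=\sum_a\big[\operatorname{tr}(M_{a,t}^{-1}M'_{a,t})+\operatorname{tr}(M_{a,t}'^{-1}M_{a,t})-2D\big].$$

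This is the sum of $z+z^{-1}-2$ over the eigenvalues $z$ of the matrices $M_{a,t}'^{-1/2}M_{a,t}M_{a,t}'^{-1/2}$. Write $w_{a,t}=\|x_t\|^2_{M_{a,t}^{-1}}$.

For $\lambda\ge B^2$, we use two results from [1, Theorem 2 and Lemmas 10–11]. Every action sequence satisfies

$$\sum_{t\le T}w_{A_t,t}\le\mathcal L:=2KD\log(1+T). \tag{6.1}$$

Given the path and coins, with probability at least $1-1/T$, all $a$ and $t\le T$ satisfy

$$\|\hat\beta_{a,t}-\beta_a^*\|_{M_{a,t}}\le\bar\gamma:=\sqrt{D\log(1+T)+2\log(KT)}+\bar S\sqrt\lambda. \tag{6.2}$$

**Lemma 6.1 (Pathwise stability).** *Let $|x_t|\le B$, $\lambda\ge B^2$ and $\bar V=6\bar\gamma\sqrt{T\mathcal L}/\kappa+2B^2\mathcal L/\lambda$. If $\bar V\le1$, then $V_t\le\bar V$ for all $t\le T$ on the event (6.2).*

**Lemma 6.2 (Growth).** *Under the assumptions of Theorem 6.1, $\mathbb P(\lambda_{\min}(M'_{a,T})\ge T^{1/7})\to1$.*

Both lemmas are proved in Appendix B.

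*Proof of Theorem 6.1.* Condition on the path and coins, so that $M'=M'_{a,T}$ is deterministic. By Lemma 6.2, it suffices to prove convergence along every sequence of conditionings with $\lambda_{\min}(M')\ge T^{1/7}$.

Our tuning gives $\bar V=\mathcal O(\log^{-1/2}T)$. Hence $\tilde M=M'^{-1/2}M_{a,T}M'^{-1/2}\to I$ in probability.

The conditional covariances of the increments of $M'^{-1/2}S_{a,T}$ sum to $\sigma_a^2(\tilde M-\lambda M'^{-1})\to\sigma_a^2I$. Their conditional fourth moments sum to $\mathcal O(T^{-1/7}\operatorname{tr}\tilde M)$. Thus $M'^{-1/2}S_{a,T}\xrightarrow{d}\mathcal N(0,\sigma_a^2I)$.

With the deterministic unit vector $u=M'^{-1/2}e/|M'^{-1/2}e|$,

$$\hat\sigma_{a,T}Z_{a,T}(e)=\frac{u^\top\tilde M^{-1}M'^{-1/2}(S_{a,T}-\lambda\beta_a^*)}{(u^\top\tilde M^{-1}u)^{1/2}}\xrightarrow{d}\mathcal N(0,\sigma_a^2).$$

The same estimates verify the hypotheses of (2.1), which completes the proof of normality.

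For the regret, (6.2) bounds each prediction error by $\bar\gamma\sqrt{w_{a,t}}\le\kappa w_{a,t}+\bar\gamma^2/(4\kappa)$. The selection rule then bounds the regret in round $t$ by $2\kappa w_{A_t,t}+\bar\gamma^2/(2\kappa)$. By (6.1), $R(T)\le2\kappa\mathcal L+T\bar\gamma^2/(2\kappa)$, which has the stated order. ∎

## 7 Conclusion

The margin condition in [6] cannot be removed by subpolynomial retuning or by raising the exploration probability. Within the family (4.1), it can be removed only by making the bonus affine in the variance.

The lower bound concerns intervals centered at the ridge estimator and does not rule out other estimators. Its context path depends on the tuning, and its conclusion is asymptotic in $T$ at fixed dimension. Two questions remain open here: whether the factor $\sqrt N$ can be removed, and what happens for polynomially large exploration coefficients.

## A Detailed Proofs in Sections 3 and 5

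### A.1 Proof of Proposition 3.1

(i) Let $\mathbb G$ be the free step-$N$ nilpotent group on letters $\mathsf x_0,\dots,\mathsf x_d$, viewed inside the truncated tensor algebra. The directions $\mathsf x_0$ and $\mathsf x_0+\mathsf x_i$, $i\ge1$, generate its Lie algebra.

Krener's accessibility theorem [13] says that, for a bracket-generating family of vector fields, some composition of their flows has full rank at some vector of positive times. So there are directions $z_1,\dots,z_k$ from this family for which

$$(t_1,\dots,t_k)\mapsto\exp(t_1z_1)\cdots\exp(t_kz_k)$$

is a submersion at a positive vector $t^0$. By dilation we may assume $\sum_it_i^0<1$.

Append the fixed straight segment that brings the path at $t^0$ to position $0$ at time $1$. Call the resulting signature $g$. Every element of $\mathbb G$ near $g$ is then the signature of a time-augmented path, with a common Lipschitz bound.

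For $z$ in the top Lie layer $\mathfrak g_N$, we have $g\exp(z)=g+z$. Its first level is that of $g$, since $N\ge2$. For small $z$ it is therefore the signature of a loop.

Let $\bar g$ be the feature of the loop with signature $g$. Let $\mathcal Z$ be the image of $\mathfrak g_N$ under pruning, with the $X_t$-coordinates set to zero. Pruning is injective on $\mathfrak g_N$, because pruned coordinates determine the signature of a unit window. The empty-word coordinate shows that $\bar g\notin\mathcal Z$.

Witt's identity $\sum_{k\mid N}k\dim\mathfrak g_k=(d+1)^N$ [19] gives

$$N\dim\mathcal Z\ge(d+1)^N-\sum_{1\le k\le N/2}(d+1)^k\ge\tfrac12(d+1)^N\ge D/4 .$$

The only word in $\operatorname{ad}_{\mathsf x_0}^{N-1}\mathsf x_1$ that survives pruning is $(0,\dots,0,1)$. Hence $e^\circ\in\mathcal Z$.

(ii) We first show that the pruned coordinates are linearly independent on Lipschitz windows; see also [2]. A linear relation among words of length exactly $N$ on unit windows extends by dilation to an open subset of $\mathbb G$. Being polynomial, it extends to all of $\mathbb G$. Since $\mathbb G$ spans the truncated tensor algebra, the relation is trivial. These $(d+1)^N$ independent functions lie in the span of the $(d+1)^N$ pruned coordinates, which are therefore independent too.

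Translating a window changes $X_t$ and no other feature. So the windows with $\ell>0$ have spanning features, and likewise those with $\ell<0$. Choose a spanning list of each kind.

Join consecutive windows, and the two ends of the list to $0$, by pairs of straight windows. A generic intermediate point makes $\ell\ne0$ on both windows of each pair. Finally, $\ell=2X_t^1-\mathrm{Sig}^{(1)}$ is linear in the feature. ∎

### A.2 Proof of Proposition 5.1

Condition on a path with $\lambda_{\min}(\Gamma_T)\ge T^{2/3}$. Sum $\Gamma_T^{-1/2}x_tx_t^\top\Gamma_T^{-1/2}$ over the exploration rounds assigned to $a$. This sum has mean $(\zeta/K)I$. Its variance in Frobenius norm is at most $\sum_t\|x_t\|^4_{\Gamma_T^{-1}}\le DB^2T^{-2/3}$. Thus $M_{a,T}\succeq\frac\zeta{2K}\Gamma_T$ with probability tending to one.

On that event,

$$\hat\sigma_{a,T}\sup_{e\ne0}|Z_{a,T}(e)|=\|S_{a,T}-\lambda\beta_a^*\|_{M_{a,T}^{-1}}\le\sqrt{2K/\zeta}\,\|S_{a,T}\|_{\Gamma_T^{-1}}+o(1).$$

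Since $\mathbb E\|S_{a,T}\|^2_{\Gamma_T^{-1}}\le\sigma_a^2D$, Markov's inequality and (2.1) finish the proof. ∎

### A.3 Proof of Lemma 5.1

There are points $v_1<v_2$ near which $\varphi$ is $C^1$, with ratio arbitrarily close to one, such that $p_1=\varphi'(v_1)$ and $p_2=\varphi'(v_2)$ differ. Otherwise, chaining nearby points would make $\varphi'$ constant, and $\varphi$ would be affine.

Write $v_1=v(1+z^2)$ and $v_2=v(1+rz^2)$, where $z>0$ is as small as we wish. Choose $a_0$ with $p_{a_0}>0$, and put $\varrho=\sqrt{v_{a_0}/v}$, which is close to one. Set

$$g=p_{a_0}(2,\,1+r),\qquad g'=(p_1+p_2,\;p_1+rp_2).$$

Then $\det(g,g')=p_{a_0}(r-1)(p_2-p_1)\ne0$. So some $w\in\mathbb R^2$ has $g^\top w<0<g'^\top w$. Its second coordinate is nonzero, because $g$ and $g'$ have positive first coordinates. For small $h>0$, the vector $w'=h(1,1)-w$ satisfies $g'^\top w'<0$.

For each $s\in\{-1,1\}$, take the following four vectors and give them sign $s$:

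$$(s\varrho,\,0,\,w/\varrho)\ \text{(twice)},\qquad(s,\,z,\,w'),\qquad(s,\,-z,\,w').$$

In $\Xi=\sum_is_iu_iu_i^\top$, all entries cancel except $(1,3)$, $(1,4)$ and their transposes. These equal $4h$. For any one of the eight vectors $u=(u^1,\dots,u^4)$, with sign $s$, it follows that

$$sF_v(u,\Xi)=8h|u^1|\,\big\langle\varphi'(vu^\top\Lambda_1u)(1,1)+\varphi'(vu^\top\Lambda_2u)(1,r),\;(u^3,u^4)\big\rangle .$$

Now multiply $w,w',h$ by a common positive factor tending to zero. The first argument of the inner product tends to $g$ for the repeated vectors and to $g'$ for the others. For a small enough factor, (ii) and (iii) follow.

All eight vectors are close to $s(1,0,0,0)$, and each has $u^2\ne0$ or $u^4\ne0$. This gives (i). ∎

### A.4 Proof of Lemma 5.2

The linear map $(H_1,H_2)\mapsto(G_1,G_2)$ in (iii) has inverse

$$H_a=\frac{G_1+G_2}2\pm\frac{G_1-G_2}{2(1-\zeta)}.$$

Let $(H_1^0,H_2^0)$ be the preimage of $(P_1^{-1},P_2^{-1})$. These matrices are diagonal, with entries $1$ or $\frac{3+\zeta}4\pm\frac14$. Hence $H_1^0-J$ and $H_2^0$ are positive definite.

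Any positive definite $H$ on $U$ equals $\sum_l(H^{1/2}o_l)(H^{1/2}o_l)^\top$ for every orthonormal basis $(o_l)$. For a generic basis, each $H^{1/2}o_l$ has a nonzero $\mathbf e_*$-coordinate. Rescaling gives

$$H=\sum_lm_ly_ly_l^\top,\qquad m_l>0,\qquad\mathbf e_*^\top y_l=\mu_* . \tag{A.1}$$

With $(o_l)$ fixed, this decomposition is locally continuous in $H$. So one radius bounds the probes and the vectors $y_l$ for all $H$ near $H_1^0-J$ or $H_2^0$.

Choose the basis vectors taken from $\mathcal Z$ so short that Proposition 3.1(i) applies to every $y+c'\mathbf e_c$ with $y\in U$ within this radius, $\mathbf e_*^\top y=\mu_*$ and $|c'|\le1$.

In this basis, let $R_a\succ0$ be the contribution of the tour to $G_a$ at unit weight. Let $(H_1^f,H_2^f)$ be the preimage of the pair $P_a^{-1}-f\operatorname{Sch}(R_a)$. For small $f$, apply (A.1) to $H_1^f-J$ and $H_2^f$ to obtain the anchors with labels 1 and 2. Then (i) holds.

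Adding a matrix supported on $U$ adds the same matrix to the Schur complement. Thus

$$\operatorname{Sch}(G_a)=P_a^{-1}-f\operatorname{Sch}(R_a)+f\operatorname{Sch}(R_a)=P_a^{-1}.$$

Also $G_a\succeq fR_a\succ0$, which proves (iii).

The probes and anchors have total weight $\mathbf e_*^\top(H_1^f+H_2^f)\mathbf e_*/\mu_*^2$. As $f\to0$, this tends to $2/\mu_*^2=vD$, and the weight of the tour vanishes. This proves (ii). ∎

### A.5 Proof of Lemma 5.3

Choose $q\ge1$ with $\varphi(v)=\mathcal O((1+v)^q)$, and put $\varsigma=1/(16q)$. Consider $S_{a,t}$ and the martingale

$$\sum_{s<t}\Big(\mathbf 1\{A_s=a\}-\tfrac\zeta2-(1-\zeta)\mathbf 1\{a_s=a\}\Big)x_sx_s^\top .$$

By the sub-Gaussian maximal inequality, both are $\mathcal O(\sqrt T\log T)$ uniformly in $t\le T$, with probability tending to one.

Earlier horizons are at most $\sqrt T$. So for large $T$, every gap in $[T^{1-\varsigma},T^\circ)$ is at least $T^{-1/4}$.

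Suppose $\zeta>0$. The martingale bound and the tours give $\|M_{a,t}^{-1}\|=\mathcal O(T^{\varsigma-1})$ on this range. Prediction errors and bonuses are then at most $T^{-1/2+q\varsigma+o(1)}=o(T^{-1/4})$, so every recommendation in the range is optimal.

Suppose instead that $\zeta=0$. The regret hypothesis allows only $\mathcal O_{\mathbb P}(T^{11/12})=o_{\mathbb P}(T^{1-\varsigma})$ suboptimal recommendations in the range.

The offsets $c_t$ change the Gram matrices by $\mathcal O(T^{3/4})$. In both cases, therefore, $M_{a,T^\circ}/\tau=G_a+\mathcal O(T^{-\varsigma})$ with probability tending to one.

After $T^\circ$, errors and bonuses are at most $T^{-1/2+o(1)}$. Recommendations at anchors and tour windows thus equal their labels. At a probe, action 1 is played with probability $\frac12+\omega$ if it is recommended and $\frac12-\omega$ otherwise. The matrix $G_1$ counts every probe with probability $\frac12+\omega$. Summing the differences gives (5.4) for action 1, and the opposite correction for action 2.

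The main term of (5.4) has Schur complement $C_{a,t}$. By block inversion, the $U$-rows of its inverse are $C_{a,t}^{-1}\Pi_a$. This gives (5.5), since $|S_{a,t}|/\sqrt\tau=\mathcal O(\log T)$ and $\lambda/\sqrt\tau\to0$.

Finally, $\Pi_aG_a\Pi_a^\top=P_a^{-1}$, and the scores of the two actions have zero cross-variation. The martingale central limit theorem gives the limit at $T^\circ$. Second moments converge because $M_{a,T^\circ}/\tau$ is bounded and converges in probability. ∎

### A.6 Proof of Lemma 5.4

Fix $a$. Put $\Omega_t=C_{a,t}-P_a^{-1}$ and $Y_t=\tau^{-1/2}\Pi_a(S_{a,t}-S_{a,T^\circ})$. Then

$$\xi_{a,t}-\xi_{a,T^\circ}=P_a(Y_t-\Omega_t\xi_{a,t}). \tag{A.2}$$

For large $T$, the diagonal blocks of $\Omega_t$ have norm at most $C_0\epsilon$. For $k\ge1$, its blocks $(0,k)$ and $(k,0)$ have norm at most $C_0\epsilon\mu$. All its other blocks vanish.

Let $\mathcal A$ be the $(n+1)\times(n+1)$ matrix with ones on the diagonal, $\mu$ elsewhere in row and column $0$, and zeros otherwise. Then $\|\mathcal A\|\le1+\mu\sqrt n=2$.

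Let $\mathbf d_k$ and $\mathbf y_k$ be the maxima over $t$ of the norms of block $k$ of $\xi_{a,t}-\xi_{a,T^\circ}$ and of $Y_t$, respectively. Let $\mathbf z_k$ be the norm of block $k$ of $\xi_{a,T^\circ}$. Since $P_a\preceq2I$ is block diagonal, (A.2) gives, entrywise,

$$\mathbf d\le2\mathbf y+C_0\epsilon\,\mathcal A(\mathbf d+\mathbf z).$$

For small $\epsilon$, this implies $|\mathbf d|\le4|\mathbf y|+C_0\epsilon|\mathbf z|$.

Doob's inequality in each block, (5.4) and the boundedness of $M_{a,T}/\tau$ yield

$$\mathbb E|\mathbf y|^2\le4\,\mathbb E|Y_T|^2=4\,\mathbb E\operatorname{tr}\Omega_T+o(1)\le C_0\epsilon n+o(1).$$

Also $\mathbb E|\mathbf z|^2\to\operatorname{tr}P_a\le C_0n$ and $\mathbb E\mathbf z_0^2\to2$. By Lemma 5.1(i),

$$|y_{k,i}^\top\xi_{a,t}-s_i\chi_{a,k}|\le2\mathbf d_k+\alpha\mathbf z_k+\sqrt2\,\mu(\mathbf d_0+\mathbf z_0).$$

Square this bound, sum over $k$ and $a$, and take expectations. The result is asymptotically at most $C_0(\epsilon n+\alpha^2n+1)\le3C_0\alpha^2n$. ∎

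### A.7 Proof of Lemma 5.5

Fix a good block $k$ and argue by induction over the rounds that show its probes. Suppose round $t$ shows $y=y_{k,i}$.

Take $\epsilon$ small and $n_0$ large. By (5.3) and Lemma 5.2(ii), all arguments of $\varphi$ below then lie in compact neighborhoods, on which $\varphi$ is $C^1$, of the points in Lemma 5.1(ii).

Use (5.2), (5.5) and $\gamma_TT^{-\varsigma}\to0$. The index of action 1 minus that of action 2, multiplied by $\sqrt\tau$, equals

$$y^\top(\xi_{1,t}-\xi_{2,t})+\gamma_T\sqrt{\tau/T}\;\Psi+o(1), \tag{A.3}$$

uniformly in $t$, where

$$\Psi=[\phi_y(C_{1,t})-\phi_y(\bar C_{1,t})]-[\phi_y(C_{2,t})-\phi_y(\bar C_{2,t})].$$

With $\Sigma_a(z)=(\bar C_{a,t}\pm zE_t)^{-1}$, differentiation gives

$$\Psi=-v_T\sum_a\int_0^1\varphi'\big(v_T\,y^\top\Sigma_a(z)y\big)\;y^\top\Sigma_a(z)E_t\Sigma_a(z)y\,dz .$$

The vector $\Sigma_a(z)y$ is within $C_0(\epsilon+\mu)$ of $(\Lambda_au_i)^{(k)}$, and $v_T\to(1+\epsilon)W/D$. Let $E_t^{kk}$ be the $k$-th diagonal block of $E_t$. Continuity of $\varphi'$ and (5.3) give

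$$|\Psi+vF_v(u_i,E_t^{kk})|\le\epsilon'\theta_t+\mathcal O(1/T).$$

Here $\epsilon'$ can be made arbitrarily small by decreasing $\epsilon$ and increasing $n_0$. This estimate holds whatever happens in the other blocks, and $\epsilon'$ does not depend on $d$, $N$ or the tuning. Arrange that $\epsilon'<v\omega m\min_i|F_v(u_i,\Xi)|$.

By the induction hypothesis, $\nu_{k,j}(t)=b_ks_jm\theta_t+\mathcal O(1/T)$ for all $j$. Hence $E_t^{kk}=\omega m\theta_tb_k\Xi+\mathcal O(1/T)$. Lemma 5.1(iii) now gives $b_ks_i\Psi\ge-\mathcal O(1/T)$.

Since the block is good,

$$b_ks_i\,y^\top(\xi_{1,t}-\xi_{2,t})\ge|\chi_{1,k}-\chi_{2,k}|-2\psi_k>\alpha .$$

For large $T$, expression (A.3) therefore has sign $b_ks_i$. This completes the induction. ∎

## B Detailed Proofs in Section 6

### B.1 Proof of Lemma 6.1

We have $V_1=0$. Assume $V_s\le1$ for all $s\le t$, and omit the time index.

The term of $V$ for one action can be written as $\operatorname{tr}\big(M^{-1}(M-M')M'^{-1}(M-M')\big)$. If both runs play this action, then $M-M'$ is unchanged and both inverses decrease. So $V$ does not increase.

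Otherwise the round is not an exploration round. The algorithm plays some $a$, and the noise-free run plays some $b\ne a$. By the Sherman–Morrison formula, the term for $a$ changes by

$$w_a'-\frac{x^\top M_a^{-1}M_a'M_a^{-1}x}{1+w_a}\le w_a'-\frac{w_a^2}{w_a'(1+w_a)}\le2w_a'-\frac{2w_a}{\sqrt{1+w_a}}\le2(w_a'-w_a)+w_a^2 .$$

The three inequalities use Cauchy–Schwarz, the arithmetic–geometric mean inequality, and $(1+w)^{-1/2}\ge1-w/2$. Symmetrically, the term for $b$ changes by at most $2(w_b-w_b')+w_b'^2$.

The two selection rules give

$$\kappa(w_b-w_a)\le x^\top(\hat\beta_a-\hat\beta_b),\qquad\kappa(w_a'-w_b')\le x^\top(\beta_b^*-\beta_a^*).$$

When these are added, the true reward gap cancels and only prediction errors remain. This is the step that needs an affine shape.

Since $V_t\le1$, we have $w_b\le3w_b'$. Hence (6.2) gives, in all cases,

$$V_{t+1}-V_t\le\frac{2\bar\gamma}\kappa\Big(\sqrt{w_{A_t,t}}+\sqrt{3w'_{A_t',t}}\Big)+\frac{B^2}\lambda\big(w_{A_t,t}+w'_{A_t',t}\big).$$

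Sum this inequality, and apply Cauchy–Schwarz and (6.1) to both runs. We obtain $V_{t+1}\le\bar V\le1$, which closes the induction. ∎

### B.2 Proof of Lemma 6.2

The noise-free recommendation $a_t'$ satisfies $w'_{a,t}\le w'_{a_t',t}+2\bar SB/\kappa$ for every $a$. It is played with conditional probability at least $1-\zeta$. Since $M'_{a,T}\succeq M'_{a,t}$, (6.1) gives

$$\mathbb E\operatorname{tr}(M_{a,T}'^{-1}\Gamma_T)\le\mathbb E\sum_{t<T}w'_{a,t}\le\frac{\mathcal L}{1-\zeta}+\frac{2\bar SBT}\kappa=\mathcal O(\sqrt T).$$

Moreover,

$$\lambda_{\min}(M'_{a,T})\ge\frac{\lambda_{\min}(\Gamma_T)}{\operatorname{tr}(M_{a,T}'^{-1}\Gamma_T)}.$$

The claim follows from (W) and Markov's inequality, because $\frac23-\frac12>\frac17$. ∎
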